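# Local Solutions to Deconvolution Problems with Known Smoothness: Unknown Stationary Noise Costs a Factor Two in Window Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a point value of $x$ from one finite window of data $y=a*x+\xi$ on $\mathbb Z^d$. The solution lies in a known source set of Sobolev type. The noise is strictly stationary with finite variance, and nothing else is known about it.

For every kernel $a$ of radius $r\le T$ we construct an estimator from the window of radius $(2+\varepsilon)T+r$. Its mean squared error is at most a constant times the minimax risk that is attainable on the window of radius $T$ under Gaussian noise with the same, known, covariance. The constant does not depend on the noise, the kernel or $T$.

The factor 2 cannot be lowered in any dimension. If the noise is restricted to be Gaussian, it cannot be lowered below $1+2^{-1/d}$. For non-local operators with a local approximation, such as downward continuation on a sufficiently large window, the upper bound holds with an additional term that does not depend on the noise.

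**MSC Classification:** 62G05, 62C20, 62M15, 65J22

**Keywords:** regularization by local data, unknown covariance, stationary noise, oracle inequality, downward continuation

## 1 Introduction

We study the following question.

*How much additional data makes up for knowing nothing about the covariance of the noise?*

It comes from the work of Bauer, Mathé and Pereverzev [BMP05] on satellite geodesy, where the noise is strongly colored and its covariance is not accessible. Their balancing principle estimates a linear functional without knowing the smoothness of the solution. It must, however, be supplied with a bound for the propagated noise, obtained from a noise model, from several data sets, or from a region where the solution is known. It also chooses only within a fixed family of filters, whose shape ignores the color of the noise.

We exchange the roles of the two unknowns. The smoothness is given, as it is when one adopts a degree-variance model for the gravity field, and there is no information on the noise. In return we ask for the accuracy of the best estimator that knows the covariance.

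The observation equation is

$$y_t=(a*x)_t+\xi_t,\qquad t\in Q_n:=\{t\in\mathbb Z^d:\max_i|t_i|\le n\}, \tag{1}$$

and $n$ is called the radius of the window. The quantity of interest is $x_0$. By *stationary noise* we mean a strictly stationary real random field with $\mathbb E\xi_0^2<\infty$. Its spectral measure $\mu$ may be singular, and no mixing or ergodicity is assumed.

### 1.1 Noise models and regularization

Without information on either the noise or the solution, regularization is impossible in the worst case [Bak84]. For deterministic noise, Ivanov's quasi-solutions [Iva62] show that a bound on the solution can replace the noise level. They do not exploit the cancellation that makes colored random noise favorable for functionals [BMP05, Section 4].

For random noise, the available methods use repeated measurements [HJP20], white noise [Jah22], a regularity condition on the noise [KPP18], an ARMA model [KDB03], or short- or long-range dependence of a prescribed type [HH90, JS97]. We know of no published bound that matches the known-covariance risk for every stationary noise.

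The closest work in method is the adaptive filtering of Nemirovski and coauthors [JN09, OHJN18, Ost24]. There the noise is white and the structure of the signal is unknown. The pointwise bounds lose a logarithm and a power of the norm of the oracle filter. We take two ideas from that work: choosing a filter by convex programming, and commuting it with the oracle filter.

A third idea is borrowed from adaptive data analysis and selective inference [DFH15, BNS16, TT18]: a choice made on randomly perturbed data is nearly insensitive to small changes of the data. Here the perturbation hides the *solution*. Stationarity then turns an averaged error bound into a pointwise one without loss.

### 1.2 Data functional strategy

All sequences are real, $\iota$ is the unit impulse, and $\hat f(\omega)=\sum_tf_te^{-i\omega\cdot t}$. Integrals are taken over the torus with normalized measure. We write $|\omega|$ for the Euclidean distance to $2\pi\mathbb Z^d$, and $\|q\|_W^2=\sum_{t\in W}q_t^2$.

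For an even weight $\varphi>0$ the source set is

$$X=\Big\{x:\ \|x\|_\varphi^2:=\int|\hat x|^2\varphi^{-2}\le1\Big\}.$$

As in [And86], we estimate $x_0$ by a functional $(z*y)_0$ of the data. Its largest bias over $X$ and its noise contribution are given by

$$b(z)^2=\int|1-\hat z\hat a|^2\varphi^2,\qquad v(z)^2=\mathbb E(z*\xi)_0^2=\int|\hat z|^2\,d\mu .$$

The benchmark is

$$\rho_n^2=\min\{b(z)^2+v(z)^2:\ \operatorname{supp}z\subset Q_n\}. \tag{2}$$

The next statement is a weak form of Donoho's theorem [Don94]. We prove it in order to include singular covariances.

**Proposition 1.1** *For centered Gaussian noise with known spectral measure $\mu$, the minimax mean squared error over $X$, among all estimators based on $Q_n$, lies between $\rho_n^2/7$ and $\rho_n^2$.*

**Proof**
The upper bound is clear, and we may assume $\rho_n>0$. Let $l$ represent $x\mapsto x_0$ with respect to $\|\cdot\|_\varphi$. Let $Kx=((a*x)_{-t})_{t\in Q_n}$, and let $\Sigma$ be the covariance of $(\xi_{-t})_{t\in Q_n}$.

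For a minimizer $z$ in (2), the element $u=l-K^*z$ satisfies $Ku=\Sigma z$. Hence $u_0=\|u\|_\varphi^2+z^\top\Sigma z=\rho_n^2$. The solutions $\pm u/\rho_n$ therefore lie in $X$ and take the values $\pm\rho_n$ at the origin. Their data have means $\pm\Sigma z/\rho_n$, of Mahalanobis norm at most 1. So every estimator has the wrong sign with average probability at least $\Phi(-1)>1/7$, where $\Phi$ is the normal distribution function. ∎

### 1.3 Outline

- Section 2 describes the algorithm and states the upper and lower bounds.
- Section 3 proves the upper bound.
- Section 4 proves the lower bounds and shows that, for direct observations, the usual noise spectra need no larger window.
- Section 5 treats non-local operators, including downward continuation.

## 2 The adaptive algorithm

### 2.1 Description of the algorithm

Fix an integer $T\ge1$ and $0<\varepsilon\le1$, and put $\langle\omega\rangle=1+T|\omega|$. Throughout we assume that for some $s\ge0$ and $D\ge1$

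$$\varphi(\omega)\le D\,\langle\omega-\omega'\rangle^s\,\varphi(\omega')\qquad\text{for all }\omega,\omega'. \tag{3}$$

The main example is $\varphi=R(1+T^2|\omega|^2)^{-s/2}$, with $D=1$ and any $R>0$. It defines the discrete Sobolev ball of order $s$ for grid spacing $1/T$. Generic constants $C$ depend only on $d,s,D,\varepsilon$.

Until Section 5, the kernel $a\ne0$ is supported in $Q_r$ for an integer $r\le T$. There is no other condition on it. In particular, $\hat a$ may have zeros of any order.

Put

$$h=\lfloor\varepsilon T/4\rfloor,\qquad N=2T+r+3h,\qquad W=Q_{T+r+2h},\qquad P=12T+1 .$$

The cube $Q_{6T}$ is a period cell for sequences that are $P$-periodic in each coordinate. Let $\Gamma$ be the set of the $P^d$ corresponding frequencies. For such a sequence $p$ let $\tilde p(\omega)=P^{-d/2}\sum_{t\in Q_{6T}}p_te^{-i\omega\cdot t}$, $\omega\in\Gamma$. We use the box

$$\mathcal B=\{p\ \text{periodic}:\ |\tilde p|\le\varphi\ \text{on }\Gamma\}$$

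and the set of filters

$$Z=\{z:\ \operatorname{supp}z\subset Q_{T+h},\ \sup|\hat z\hat a|\le B\}.$$

The constant $B$, and the constant $M$ below, depend only on $d,s,D,\varepsilon$. They are fixed in Proposition 3.3 and Lemma 3.4.

For $w\in\mathbb R^{Q_N}$ let $z[w]$ be the minimizer over $Z$ of

$$J_w(z)=b(z)^2+P^{-d}\min_{p\in BM\mathcal B}\|z*w-p\|_W^2 . \tag{4}$$

Since $\hat a\neq0$ almost everywhere, $Z$ is compact and $b^2$ is strictly convex. The second term is convex in $z$. So $z[w]$ is unique and depends continuously on $w$.

The algorithm has four steps.

1. Draw $U$ uniformly from $Q_h$. Independently draw i.i.d. variables $\zeta_\omega$, $\omega\in\Gamma$, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Form the *mask*
$$\eta=M\sum_{\omega\in\Gamma}\varphi(\omega)\zeta_\omega e_\omega,\qquad e_\omega(t)=P^{-d/2}(\cos\omega\cdot t+\sin\omega\cdot t).$$
2. Form the shifted and masked data $w_t=y_{U+t}+(a*\eta)_t$, $t\in Q_N$, and compute $z[w]$.
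3. Apply this filter to the *original* data: $\theta=(z[w]*y)_0$.
4. Let $x^+$ be the lower median of $\theta$ with respect to $(U,\eta)$, for fixed $y$.

Only data on $Q_{N+h}\subset Q_{(2+\varepsilon)T+r}$ are used.

### 2.2 Optimality properties of the algorithm

**Theorem 2.1** *Let $\varphi$ satisfy (3), and let $a\neq0$ be supported in $Q_r$, $r\le T$. Then for every stationary noise*

$$\sup_{x\in X}\mathbb E|x^+-x_0|^2\le C\rho_T^2,\qquad C=C(d,s,D,\varepsilon).$$

There is no logarithmic factor and no remainder term. If a filter of radius $T$ can remove spectral lines or bands of the noise, then $x^+$ is as accurate up to the factor $C$, however large their amplitude is.

The enlargement of the window is necessary, already for direct observations.

**Theorem 2.2** *Let $a=\iota$, $s>d/2$, $\varphi=T^{d/2}(1+T^2|\omega|^2)^{-s/2}$ and $1\le\lambda<2$. There are $c>0$ and $\gamma_T\to0$ with the following property for all large $T$. For every estimator $x^\circ$ based on $Q_{\lambda T}$ there is a centered stationary noise such that*

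$$\rho_T^2\le\gamma_T\qquad\text{and}\qquad\sup_{x\in X}\mathbb E|x^\circ-x_0|^2\ge c .$$

*If $\lambda<1+2^{-1/d}$, this noise can be chosen Gaussian.*

In this setting $\int\varphi^2$ is bounded. So below the threshold no estimator improves on the trivial estimate $0$ by more than a constant factor, although the benchmark tends to zero.

**Corollary 2.3** *For $a$ and $\varphi$ as in Theorem 2.2, consider the infimum of all $\lambda$ for which data on $Q_{\lambda T}$ allow the risk $O(\rho_T^2)$, uniformly in $T$ and in the stationary noise. It equals $2$ in every dimension. For Gaussian noise it lies in $[1+2^{-1/d},2]$. Hence $2$ is also the smallest threshold that serves Gaussian noise in all dimensions.*

**Remark 2.1** The size of the source set must be known, in accordance with [Bak84]. For $a=\iota$ and $\xi=0$ we have $\rho_T=0$. An estimator obeying Theorem 2.1 for all multiples of $\varphi$ must therefore return $y_0$ on all data. Its risk at $x=0$ is $\mathbb E\xi_0^2$, which is unbounded, whereas $\rho_T^2\le\int\varphi^2$.

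## 3 Error analysis under general source conditions

### 3.1 Measuring smoothness locally

Put $\kappa_n(\omega)=T^d\langle\omega\rangle^{-n}$. We use $\langle\omega+\omega'\rangle\le\langle\omega\rangle\langle\omega'\rangle$ and the elementary bounds

$$\int\kappa_{d+1}\le C,\qquad P^{-d}\sum_{\omega\in\Gamma}\kappa_{d+1}(\omega-\omega')\le C\quad\text{for all }\omega'. \tag{5}$$

We fix two even cut-off sequences, obtained by sampling fixed smooth functions at $t/T$ and at $4t/(\varepsilon T)$. The first, $\chi$, equals 1 on $Q_{5T}$ and is supported in $Q_{6T}$. The second, $\chi_\varepsilon$, equals 1 at the origin and is supported in $Q_h$. By Poisson summation,

$$|\hat\chi|+|\hat\chi_\varepsilon|\le C_n\kappa_n\qquad\text{for every }n. \tag{6}$$

Let $n_0=2s+d+1$. Since $\widehat{\chi f}=\hat\chi*\hat f$, the Cauchy–Schwarz inequality gives

$$|\widehat{\chi f}|^2\le C\,\kappa_{n_0}*|\hat f|^2,\qquad f\in\ell^2. \tag{7}$$

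By (3), for $\vartheta=\varphi$ and for $\vartheta=1/\varphi$,

$$\vartheta^2\cdot(\kappa_{n_0}*|\hat f|^2)\le D^2\,\kappa_{d+1}*(\vartheta^2|\hat f|^2). \tag{8}$$

**Lemma 3.1** *There is $C_1=C_1(d,s,D)$ with the following properties.*

(a) *Every $x\in X$ coincides on $Q_{5T}$ with a periodic $x^\sharp$ such that $\sum_\Gamma|\widetilde{x^\sharp}|^2\varphi^{-2}\le C_1^2$.*

(b) *If $f$ is supported in $Q_{5T}$ and $p\in\mathcal B$, then $\|f*p\|_{Q_{6T}}^2\le C_1^2P^d\int|\hat f|^2\varphi^2$.*

**Proof**
By (7), (8) and (5),

$$P^{-d}\sum_\Gamma|\widehat{\chi f}|^2\vartheta^2\le C_1^2\int|\hat f|^2\vartheta^2 .$$

For (a), let $x^\sharp$ be the periodic extension of $\chi x$. Its coefficients are $P^{-d/2}\widehat{\chi x}$, and we take $\vartheta=1/\varphi$. For (b), Parseval's identity gives $\|f*p\|_{Q_{6T}}^2=\sum_\Gamma|\hat f\tilde p|^2$. We use $f=\chi f$ and take $\vartheta=\varphi$. ∎

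### 3.2 Finding bounded filters

The minimizer in (2) need not have $\hat z\hat a$ bounded by a fixed constant. We correct this with a short multiplier, an elementary relative of those of Beurling and Malliavin [BM62].

**Lemma 3.2** *Let $G\ge0$ be even and satisfy $G(\omega)\le D^2\langle\omega-\omega'\rangle^{n_0}G(\omega')$ for all $\omega,\omega'$. Then there is a filter $m$ supported in $Q_h$ with*

$$|\hat m|\le\frac{C}{1+G},\qquad|1-\hat m|\le\frac{CG}{1+G}.$$

**Proof**
Both $u=1/(1+G)$ and $1-u$ satisfy the inequality assumed for $G$. Put $\hat m=\hat\chi_\varepsilon*u$. Then $m$ is real and supported in $Q_h$. As $\int\hat\chi_\varepsilon=1$, we also have $1-\hat m=\hat\chi_\varepsilon*(1-u)$. Both bounds now follow from $\int|\hat\chi_\varepsilon|\langle\cdot\rangle^{n_0}\le C$, a consequence of (5) and (6). ∎

**Proposition 3.3** *There is $B=B(d,s,D,\varepsilon)$ such that, for every $\mu$, the set $Z$ contains a filter $g$ with $b(g)^2+v(g)^2\le C\rho_T^2$.*

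**Proof**
Let $z$ attain $\rho_T$. Put $f=\iota-z*a$ and $G=\kappa_{n_0}*|\hat f|^2$. The function $G$ satisfies the assumption of Lemma 3.2, because $\kappa_{n_0}$ does. Since $f$ is supported in $Q_{2T}$, we have $f=\chi f$. So (7), (8) and (5) yield

$$|\hat f|^2\le CG,\qquad\int G\varphi^2\le C\,b(z)^2 .$$

Take $m$ from Lemma 3.2 and let $g=m*z$, which is supported in $Q_{T+h}$. Then

$$|\hat g\hat a|\le C\,\frac{1+\sqrt G}{1+G}\le B,\qquad|1-\hat g\hat a|\le|1-\hat m|+|\hat m\hat f|\le C\sqrt G .$$

Hence $g\in Z$ and $b(g)\le Cb(z)$. Finally, $v(g)\le\sup|\hat m|\,v(z)\le Cv(z)$. ∎

### 3.3 Hiding the solution

The mask has two properties. It is bounded coordinate by coordinate, and its law hardly changes when a solution is added.

**Lemma 3.4** *Let $M=2\pi C_1$. Then $\eta\in M\mathcal B$. For every $x\in X$, the laws of $\eta$ and $\eta+x^\sharp$ have total variation distance at most $1/4$.*

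**Proof**
The $e_\omega$ form an orthonormal basis on a period cell. The coefficients $p_\omega$ of a periodic sequence in this basis satisfy $p_\omega^2+p_{-\omega}^2=2|\tilde p(\omega)|^2$. Since $\varphi$ is even, this gives $\eta\in M\mathcal B$. Together with Lemma 3.1(a), it also shows that adding $x^\sharp$ translates $(\zeta_\omega)$ by a vector $\tau$ with $\|\tau\|_2\le C_1/M$.

The square root $q$ of the density of $\zeta_\omega$ is Lipschitz on $\mathbb R$, with $\int_{\mathbb R}q'^2=\pi^2/4$. Hence $\|q(\cdot-\tau_\omega)-q\|_{L^2}\le\pi|\tau_\omega|/2$. The squared Hellinger distance is subadditive over products. The total variation distance is at most the $L^2$ distance between the square roots of the densities. It is thus at most $\pi\|\tau\|_2/2\le1/4$. ∎

### 3.4 Bounding the error from above

We first analyze (4) when no solution is present. The statement is deterministic.

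**Lemma 3.5** *Let $\xi$ be any sequence, $\eta\in M\mathcal B$ and $g\in Z$. Put $z=z[\xi+a*\eta]$ and $J=b(g)^2+P^{-d}\|g*\xi\|_W^2$. Then*

$$b(z)^2\le J,\qquad\|z*\xi\|_{Q_h}^2\le CP^dJ .$$

**Proof**
Let $w=\xi+a*\eta$. Since $g*a*\eta\in BM\mathcal B$, we have $J_w(z)\le J_w(g)\le J$. This gives the first bound.

It also gives $z*w=p+q$ on $W$, with $p\in BM\mathcal B$ and $\|q\|_W^2\le P^dJ$. Subtracting $z*a*\eta\in BM\mathcal B$, we obtain

$$z*\xi=p'+q\quad\text{on }W,\qquad p'\in2BM\mathcal B .$$

Put $f=\iota-g*a$. Convolutions commute, so

$$z*\xi=(z*a)*(g*\xi)+f*(z*\xi). \tag{9}$$

The filters $z*a$ and $f$ are supported in $Q_{T+r+h}$. Therefore, on $Q_h$, the right side of (9) involves $g*\xi$ and $z*\xi$ only on $W$. This is the point at which the window doubles.

The symbols of $z*a$ and $f$ are bounded by $B$ and $1+B$. We apply Plancherel's theorem to the terms with $g*\xi$ and $q$, and Lemma 3.1(b) to the term with $p'$:

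$$\|z*\xi\|_{Q_h}\le B\|g*\xi\|_W+(1+B)\|q\|_W+2BMC_1P^{d/2}\,b(g).$$

Each term is at most $C(P^dJ)^{1/2}$. ∎

**Proof of Theorem 2.1**
Write $\xi^U_t=\xi_{U+t}$, and similarly $x^U$. Let

$$z^\circ=z[\xi^U+a*\eta]$$

be the filter that would be chosen if $x=0$. Put

$$\Delta(z,\xi)=b(z)+|(z*\xi)_0|,\qquad e(\xi)^2=\mathbb E_{U,\eta}\,\Delta(z^\circ,\xi)^2 .$$

For every filter $z$ and every $x\in X$ we have $|(z*y)_0-x_0|\le\Delta(z,\xi)$.

*Step 1: a pathwise bound.* Fix $\xi$ and $x\in X$. The set $X$ is shift invariant, and $N+r\le5T$. Hence the input of the algorithm is

$$w=\xi^U+a*\big(\eta+(x^U)^\sharp\big)\quad\text{on }Q_N .$$

By Lemma 3.4, applied for each value of $U$, the laws of $z[w]$ and $z^\circ$ have total variation distance at most $1/4$. With Markov's inequality,

$$\mathbb P_{U,\eta}\{|\theta-x_0|>3e(\xi)\}\le\mathbb P_{U,\eta}\{\Delta(z^\circ,\xi)>3e(\xi)\}+\frac14\le\frac19+\frac14<\frac12 . \tag{10}$$

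Every median of $\theta$ thus lies within $3e(\xi)$ of $x_0$. So

$$|x^+-x_0|\le3e(\xi)\qquad\text{for all }x\in X. \tag{11}$$

*Step 2: stationarity.* We have $(z^\circ*\xi)_0=(z^\circ*\xi^U)_{-U}$. By strict stationarity, $\xi^U$ has the law of $\xi$ and is independent of $(U,\eta)$. Consequently, with $z=z[\xi+a*\eta]$,

$$\mathbb E\,e(\xi)^2\le2\,\mathbb E\,b(z)^2+\frac2{|Q_h|}\,\mathbb E\|z*\xi\|_{Q_h}^2 .$$

Now $|Q_h|\ge(\varepsilon T/4)^d$, so $P^d/|Q_h|\le(52/\varepsilon)^d$. Apply Lemma 3.5 with the filter $g$ of Proposition 3.3. Since $|W|\le P^d$,

$$\mathbb E\,e(\xi)^2\le C\,\mathbb EJ\le C\big(b(g)^2+v(g)^2\big)\le C\rho_T^2 .$$

Together with (11), this proves the theorem. ∎

**Remark 3.1** The exact median can be replaced by the median of $k$ independent draws, truncated at $\pm(\int\varphi^2)^{1/2}$. By (10) and Hoeffding's inequality, this adds at most $4e^{-k/26}\int\varphi^2$ to the bound. Each draw requires one finite-dimensional convex program.

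## 4 Comparison of different noise models

In Sections 4.1 and 4.2 we prove Theorem 2.2. Let $L=\lfloor\lambda T\rfloor$. We use two facts about the weight in that theorem.

First, by (6) there is $c_0>0$, independent of $T$, such that $x^*=c_0\chi\in X$. This solution equals $c_0$ on $Q_L$.

Second, the substitution $\omega=u/T$ and dominated convergence give

$$|\hat z_T|\le1\ \text{ and }\ \hat z_T(u/T)\to1\ \text{ for all }u\in\mathbb R^d\quad\Longrightarrow\quad b(z_T)\to0 . \tag{12}$$

The parameter counts behind the two constructions resemble those for worst-case and generic identifiability of sinusoids [WZ89].

### 4.1 General stationary noise

The noise will depend on $t_1$ only, and the filters will act in that coordinate. Put

$$S=2T+1,\qquad L'=\lfloor(1+\lambda/2)T\rfloor,\qquad K=\lfloor(2-\lambda)T/8\rfloor .$$

*Two noises.* There is a real $2S$-periodic sequence $u$ on $\mathbb Z$ such that $u_t=1$ for $|t|\le L'$, and the frequencies $\pi j/S$ with $|j|\le2K$ are absent from $u$. Indeed, at least $(2-\lambda)T+1\ge4K+1$ values per period are free. The $4K+1$ conditions form a Vandermonde system of full rank, and the real part of a solution is again a solution.

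Write $u=p-p'$, where

$$p_t=\tfrac12(u_{t+S}+u_t),\qquad p'_t=\tfrac12(u_{t+S}-u_t).$$

Then $p$ contains only even, and $p'$ only odd, indices $j\in(-S,S]$, all with $|j|>2K$. Let $V$ be uniform on $\{-S+1,\dots,S\}$ and put

$$\xi_t=c_0\,p_{t_1+V},\qquad\xi'_t=c_0\,p'_{t_1+V}.$$

Both fields are centered and stationary.

*Each has a small benchmark.* For $|t|\le T$ let

$$F_t=\frac1S\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e^{2\pi ikt/S}=\frac{\sin^2(\pi Kt/S)}{KS\sin^2(\pi t/S)},\qquad F'_t=F_t\cos(\pi t/S),$$

and let both vanish elsewhere. On $|t|\le T$, the filter $F$ contains only even and $F'$ only odd indices $j$, all with $|j|<2K$. Distinct indices of equal parity give exponentials that are orthogonal over $S$ consecutive integers. Hence $F*p=0$ and $F'*p'=0$.

Moreover $F\ge0$, $\sum F_t=1$ and $F_t\le S/(4Kt^2)$. Thus $\sum F_t(t/S)^2\le1/(4K)\to0$. Both filters therefore satisfy (12), and $\rho_T\to0$ for both noises.

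*They cannot be told apart.* If $|V|\le L'-L$, then $\xi=x^*+\xi'$ on $Q_L$. This event has probability tending to $(2-\lambda)/4$. On it, the pairs $(0,\xi)$ and $(x^*,\xi')$ produce the same data, while the values to be estimated are $0$ and $c_0$. So the two risks add up to at least $(1+o(1))(2-\lambda)c_0^2/8$. This proves the first part of Theorem 2.2. ∎

### 4.2 Gaussian noise

Let $\lambda<1+2^{-1/d}$, and let $\mathcal E$ be the space of even filters supported in $Q_T$. For large $T$,

$$\dim\mathcal E=\tfrac12(|Q_T|+1)>|Q_{L-T}| . \tag{13}$$

*Step 1: almost any data could be noise.* For $z\in\mathcal E\setminus\{0\}$ put

$$\mathcal N(z)=\{q\in\mathbb R^{Q_L}:\ z*q=0\text{ on }Q_{L-T}\}=\{z*f:\ \operatorname{supp}f\subset Q_{L-T}\}^\perp .$$

The map $f\mapsto z*f$ is injective, so $\dim\mathcal N(z)$ does not depend on $z$. Hence $\mathcal M=\{(z,q):z\neq0,\ q\in\mathcal N(z)\}$ is a real-analytic vector bundle over $\mathcal E\setminus\{0\}$, and it is connected.

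By (13), each $q$ lies in some $\mathcal N(z)$. So the projection $\mathcal M\to\mathbb R^{Q_L}$ is onto. By Sard's theorem it is a submersion at some point, and by analyticity it is one almost everywhere. It therefore maps absolutely continuous laws on $\mathcal M$ to absolutely continuous laws on $\mathbb R^{Q_L}$.

*Step 2: stationary fields that fill $\mathcal N(z)$.* Choose distinct $\beta_1,\dots,\beta_T\in(-1,0)$, and define $z^0\in\mathcal E$ by

$$\widehat{z^0}(\omega)=\prod_{i=1}^d\prod_{k=1}^T\frac{\cos\omega_i-\beta_k}{1-\beta_k}.$$

Every factor has modulus at most 1 and is at least $1-\omega_i^2/2$. So (12) applies, and $b(z^0)\to0$.

The zero set of $\widehat{z^0}$ is the union of the hyperplanes $\omega_i=\pm\arccos\beta_k$. Call a zero regular if it lies on exactly one of them. At such a zero the gradient does not vanish.

Suppose that $q\in\mathbb R^{Q_L}$ is orthogonal to $\cos\omega\cdot t$ and $\sin\omega\cdot t$ for all regular zeros $\omega$. By continuity, $\hat q$ vanishes on all the hyperplanes. Dividing successively by the corresponding linear factors in $e^{i\omega_i}$ gives $q=z^0*f$ with $\operatorname{supp}f\subset Q_{L-T}$. Hence these sinusoids span $\mathcal N(z^0)$. Choose finitely many regular zeros $\omega^j$ whose sinusoids span it.

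For even $z$ the symbol $\hat z$ is real. By the implicit function theorem, the chosen zeros continue to zeros $\omega^j(z)$ of $\hat z$ that depend continuously on $z$ in a ball $O\subset\mathcal E\setminus\{0\}$ around $z^0$. We take $O$ so small that $b(z)\le b(z^0)+1/T$ on it and that the sinusoids still span $\mathcal N(z)$. The latter is possible because the dimension is constant.

With independent standard normal variables $G_j,G_j'$, put

$$\xi^z_t=\sum_j\big(G_j\cos\omega^j(z)\cdot t+G'_j\sin\omega^j(z)\cdot t\big).$$

This is a centered stationary Gaussian field with $z*\xi^z=0$. For every $\sigma>0$, the noise $\sigma\xi^z$ therefore has $\rho_T\le b(z^0)+1/T$. The restriction of $\xi^z$ to $Q_L$ is a non-degenerate Gaussian vector in $\mathcal N(z)$.

*Step 3: conclusion.* Draw $z$ uniformly from $O$. By Step 1, the resulting law of $\xi^z|_{Q_L}$ has a density. Translation is continuous in $L^1$. So for large $\sigma$ the laws of $x^*+\sigma\xi^z$ and $-x^*+\sigma\xi^z$ on $Q_L$ have total variation distance at most $1/2$.

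The risk of any estimator, averaged over $z$ and the sign, is then at least $c_0^2/2$. Hence for some $z\in O$ and some sign it is at least $c_0^2/4$. This completes the proof of Theorem 2.2. ∎

### 4.3 Noise with a regular spectrum

The noises just constructed have many sharp spectral lines. For the usual spectra, the size of the window affects only the constant.

**Proposition 4.1** *Let $a=\iota$ and let $\varphi$ satisfy (3). Then*

$$\rho_T^2\le C\int\min(\varphi^2,\kappa_{d+1}*\mu).$$

*If $\mu$ has a density $f$ with $\kappa_{d+1}*f\le D_1f$, where $D_1\geq1$, then $\sup_X\mathbb E|x^+-x_0|^2\le CD_1\rho_n^2$ for every $n$.*

**Proof**
Apply Lemma 3.2 to $G=(\kappa_{d+1}*\mu)/\varphi^2$. Then $b(m)^2\le C\int\varphi^2\min(1,G)$ and $v(m)^2\le C\int\Psi\,d\mu$, where $\Psi=(1+G)^{-2}$.

The function $\Psi$ varies by a bounded factor on balls of radius $1/T$. Hence $\Psi\le C\kappa_{d+1}*\Psi$, and

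$$\int\Psi\,d\mu\le C\int\Psi\,\varphi^2G\le C\int\varphi^2\min(1,G).$$

This proves the first claim. The second follows from Theorem 2.1 and the pointwise inequality $|1-\hat z|^2\varphi^2+|\hat z|^2f\ge\frac12\min(\varphi^2,f)$. ∎

The condition on $f$ holds, with $D_1$ independent of $T$, if $f$ is comparable to a finite sum of terms $|\omega-\omega^j|^{-\alpha_j}$ with $0\le\alpha_j<d$. To see this for a pole at $0$, split the convolution integral at $|u|=|\omega|/2$. Short memory, long memory and seasonal long memory are thus all covered. For them $x^+$ is minimax up to a constant on its own window.

## 5 Non-local operators

Now let $a$ be any convolution kernel with bounded symbol, and let $\rho_T$ be defined by (2) for this kernel.

**Corollary 5.1** *Let $\varphi$ satisfy (3). Suppose that $a'\neq0$ is supported in $Q_r$, $r\le T$, and that $1/2\le|\hat a/\hat a'|\le2$ almost everywhere. Put*

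$$\tau^2=\int|1-\hat a/\hat a'|^2\varphi^2 .$$

*Run the algorithm with $a'$ and $2\varphi$. Then for every stationary noise*

$$\sup_{x\in X}\mathbb E|x^+-x_0|^2\le C(\rho_T^2+\tau^2).$$

**Proof**
Define $x'$ by $\hat x'=\hat x\,\hat a/\hat a'$. Then $x'\in2X$, $a*x=a'*x'$ and $|x_0'-x_0|\le\tau$. Moreover

$$1-\hat z\hat a'=\frac{\hat a'}{\hat a}\Big[(1-\hat z\hat a)-\Big(1-\frac{\hat a}{\hat a'}\Big)\Big].$$

So the bias of any filter for $(a',2\varphi)$ is at most $4(b(z)+\tau)$. Apply Theorem 2.1 to $x'$. ∎

Other functionals $(l*x)_0$ reduce to this case if $\hat l$ has no zeros. One replaces $x,\varphi,\hat a$ by $l*x,\ |\hat l|\varphi,\ \hat a/\hat l$, provided the new data meet the assumptions.

In the planar approximation, downward continuation from an altitude of $H$ grid steps corresponds to $\hat a(\omega)=e^{-H|\omega|}$.

**Corollary 5.2** *Let $\varphi$ satisfy (3), let $\hat a=e^{-H|\omega|}$, $T\ge3$ and $1\le H\le c\,T/\ln T$, where $c=c(d,\varepsilon)>0$ is small enough. There is an estimator based on $Q_{(2+\varepsilon)T}$ such that for every stationary noise*

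$$\sup_{x\in X}\mathbb E|x^+-x_0|^2\le C\rho_T^2+C\Big(\frac{H\ln T}T\Big)^2\int\varphi^2 .$$

**Proof**
We use a product kernel of Ingham's type [Ing34]. Let $n=\lfloor\varepsilon T/(4\ln T)\rfloor$, $m_j=\lceil n/j\rceil$ and

$$\Pi(u)=\prod_{j=1}^n\Big(\frac{\sin(m_ju/2)}{m_j\sin(u/2)}\Big)^2 .$$

This is a trigonometric polynomial of degree at most $n(1+\ln n)\le\varepsilon T/2$.

The $j$-th factor lies in $[0,1]$ and is at least $1-m_j^2u^2/12$. Since $m_j\le2n/j$, we get $\Pi(u)\ge0.4$ for $|u|\le1/n$. For $|u|\le\pi$, each factor with $j\le n|u|/(e\pi)$ is at most $e^{-2}$. Hence $\Pi(u)\le e^2e^{-n|u|/5}$.

Let $k(u)$ be $\prod_{i=1}^d\Pi(u_i)$, normalized to have integral 1. Then $k(u)\le Cn^de^{-n|u|/5}$. Put $\hat a'=k*\hat a$, so that $a'$ is supported in $Q_{\varepsilon T/2}$. For small $c$ we have $n\ge10H$, and

$$|\hat a'/\hat a-1|\le\int k(u)\big(e^{H|u|}-1\big)\,du\le CH/n\le1/2 .$$

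Apply Corollary 5.1 with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 6 Conclusion

For point values in deconvolution with a local kernel and a known source set of Sobolev type, the noise covariance can be dispensed with entirely. One data set gives the known-covariance accuracy up to a constant, for every stationary noise, if the window is slightly more than twice as wide, plus the radius of the kernel. No smaller factor suffices in general.

Several points are not settled here. For Gaussian noise in a fixed dimension, the threshold is located only in $[1+2^{-1/d},2]$. We do not know whether the additional term in Corollary 5.2 is needed. The results concern the lattice rather than the sphere. The constants have not been optimized, and the algorithm has not been tested numerically.
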